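\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\BB{\mathcal{B}}
\newcommand\sA{\mathsf{A}}
\newcommand\sB{\mathsf{B}}
\newcommand\sO{\mathsf{O}}
\newcommand\sE{\mathsf{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill $\Box$\medskip}

\begin{document}

\title{Symmetric Pavlovian Multi-Protocols Compute Every
Semi-Linear Predicate on Non-Unanimous Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Population protocols describe anonymous finite-state agents that meet in
pairs. They compute exactly the semi-linear predicates. A protocol is
Pavlovian if two agents that meet play a game, keep their strategy when
satisfied, and otherwise switch to a best response. Several asymmetric
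games played in parallel (a multi-protocol) are known to compute every
semi-linear predicate. Symmetric games were thought to be far weaker.

We show that multi-protocols of symmetric games compute every semi-linear
predicate on all non-unanimous inputs, that is, as soon as two agents have
different input symbols.

We also determine exactly the Boolean combinations of predicates computed
by symmetric games with unique best responses. They are the semi-linear
predicates that, on the unanimous inputs of each symbol, are constant over
even population sizes and eventually constant over odd sizes. Parity is
computed on all inputs by one symmetric game with six strategies.
\end{abstract}

\section{Introduction}

In a \emph{population protocol} \cite{AADFP}, a scheduler repeatedly picks
two finite-state agents, which update their states by a common rule. The
protocol computes a predicate if, under every fair schedule, all agents
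eventually agree on its value. The computable predicates are the
semi-linear ones \cite{AADFP,AAER}.

Bournez, Chalopin, Cohen and Koegler \cite{Playing} asked what can be
computed when the rule comes from a symmetric two-player game, played with
the \textit{PAVLOV} (win-stay, lose-shift) behavior. Symmetric games are
the natural ones for identical agents, since nobody has to assign roles to
the players. Only a few predicates were found to be computable in this way
\cite{Playing,Sym}.

With Rabie, the same authors then gave different payoff matrices to the
initiator and the responder. They proved that multi-protocols of such
asymmetric games compute all semi-linear predicates \cite{Asym}. They
suggested that asymmetry is necessary, and that most predicates, including
parity and counting to five, are out of reach of symmetric games.

We prove that asymmetry can matter only on \emph{unanimous} inputs, where
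all agents receive the same symbol. On all other inputs, of every size,
multi-protocols of symmetric games compute every semi-linear predicate
(Theorem~\ref{th:universal}). One distinguished agent therefore gives
them the full power of population protocols.

This follows from an exact characterization (Theorem~\ref{th:main}). For
games with unique best responses, a predicate is a Boolean combination of
predicates computed by symmetric games if and only if it is semi-linear
and, on the unanimous inputs of each symbol, it is constant for even sizes
and eventually constant for odd sizes. Forming Boolean combinations is
precisely the use made of multi-protocols in \cite{Asym}. Our lower bound
does not cover multi-protocols whose games do not each compute a
predicate.

Sections~\ref{sec:pp} and~\ref{sec:games} fix notation for protocols and
games. Section~\ref{sec:from} describes the rules that symmetric games
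provide. Section~\ref{sec:main} states the theorems and reduces them to
three propositions, which are proved in Sections~\ref{sec:count},
\ref{sec:engine} and~\ref{sec:unanimous}.

\medskip
\noindent\textbf{Related Works.}
Symmetric games for OR, AND, majority and leader election appear in
\cite{Playing}. That paper asks for a characterization, and its Question~1
asks whether parity is computable. Proposition~\ref{prop:count} answers
this question positively. The paper \cite{Sym} computes $[x_\sigma\ge2]$
and argues that counting to three is impossible, by comparing two and four
agents with the same input. The even half of our lower bound is that
argument. In \cite{Playing} and the preprint \cite{Sym}, an unsatisfied
player chooses its best response among its \emph{other} strategies. We
follow the definition of \cite{Asym}. Our constructions work under both
definitions, while our lower bound is proved only for that of \cite{Asym}.

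Several tools come from general population protocols. Conserved weights go
back to \cite{AADFP}, and moving them one unit at a time is the method of
\cite{Asym}. Our tower adapts the counting rule $(i,i)\to(i,i+1)$ of
\cite{AAER}, and the truncation of stable configurations is also from
\cite{AAER}. Reverse transitions that undo a useless partial computation
are used, for instance, in \cite{BEJ}.

For the \textit{PAVLOV} behavior itself, see \cite{NS}. Games in
population protocols were studied more recently in \cite{ACKL}, with the
aim of reaching equilibria rather than computing predicates.

\section{Population Protocols}\label{sec:pp}

A protocol has a finite set $Q$ of states, a finite input alphabet
$\Sigma$, maps $\iota:\Sigma\to Q$ and $\omega:Q\to\{0,1\}$, and a rule
$ab\to a'b'$ for each pair of states. An \emph{input} is a vector
$x\in\N^\Sigma$ with $|x|\ge2$, where $|\cdot|$ denotes the $\ell_1$ norm.
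It is \emph{unanimous} if it has the form $n\sigma$, that is, $n$ copies
of one symbol.

A \emph{configuration} is a multiset of states, and the initial one is the
image of $x$ under $\iota$. A step applies a rule to two agents. An
infinite execution is \emph{fair} if the set of configurations that it
visits infinitely often is closed under steps. The protocol
\emph{computes} $\psi$ if, in every fair execution on every input $x$,
from some time on all agents have output $\psi(x)$ under $\omega$.

A configuration is \emph{$b$-stable} if all agents have output $b$ in
every configuration reachable from it. We use three standard consequences
of the finiteness of the set of configurations of a given size. Every
finite execution extends to a fair one. If a set of configurations is
reachable from every point of a fair execution, the execution enters it. A
fair execution stabilizes to $b$ if and only if it reaches a $b$-stable
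configuration.

A set is \emph{linear} if it has the form $\beta+\N P$, for a \emph{base}
$\beta$ and a finite set $P$ of \emph{periods}. It is \emph{semi-linear}
if it is a finite union of linear sets. These are the sets definable in
Presburger arithmetic \cite{GS}.

\begin{theorem}[\cite{AADFP,AAER}]\label{th:sl}
Population protocols compute exactly the semi-linear predicates.
\end{theorem}

\section{Game Theory}\label{sec:games}

A \emph{symmetric game} is a finite set $Q$ of strategies with one matrix
$A$. A player using $q$ against $a$ receives $A_{q,a}$, whichever of the
two players it is. A \emph{best response} to $a$ is a strategy $q$ that
maximizes $A_{q,a}$.

\emph{Throughout the paper best responses are unique.} This is the
deterministic case of \cite{Asym}, so ties are never used to break
symmetry. We write $a^+$ for the best response to $a$. We call $a^+$ the
\emph{successor} of $a$, and $a$ a \emph{predecessor} of $a^+$.

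\section{From Games To Population Protocols}\label{sec:from}

\begin{definition}[Symmetric Pavlovian Protocol]
Given a symmetric game and a threshold $\Delta$, take the strategies as
states. An agent in state $q$ that meets an agent in state $a$ keeps $q$
if $A_{q,a}\ge\Delta$, and takes $a^+$ otherwise. With any input and
output maps, this is a \emph{symmetric Pavlovian protocol}.
\end{definition}

A predicate computed by such a protocol is said to be \emph{computed by a
symmetric game}.

To avoid writing matrices, we use \emph{schemes}. A scheme consists of a
finite set $Q$, a map $a\mapsto a^+$ on $Q$, and at most one rule for each
unordered pair of states. There are two kinds of rules:
\[
\begin{array}{lll}
\text{$a$ and $b$ \emph{advance}:} & \{a,b\}\to\{a^+,b^+\}
 & \text{(possibly $a=b$)},\\
\text{$a$ \emph{pulls} $b$:} & \{a,b\}\to\{a,a^+\} & (a\ne b).
\end{array}
\]
A pair with no rule is left unchanged.

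\begin{proposition}\label{prop:scheme}
Every scheme has the same steps on configurations as some symmetric
Pavlovian protocol with payoffs in $\{-1,0,1\}$ and $\Delta=0$.
\end{proposition}

\begin{proof}
Set $A_{a^+,a}=1$. For $q\ne a^+$, set $A_{q,a}=-1$ if $q$ and $a$ advance
or if $a$ pulls $q$, and $A_{q,a}=0$ otherwise. Then $a^+$ is the unique
best response to $a$. If $a$ and $b$ advance, the agent in $a$ ends in
$b^+$ and the agent in $b$ ends in $a^+$. If $a$ pulls $b$, the first
agent stays and the second ends in $a^+$. With no rule, both stay.
\end{proof}

In these games a best response is always satisfied. The definition of
\cite{Playing} therefore gives the same protocols.

Since configurations are multisets, we may view them as \emph{tokens}
placed on states. An advance moves each of the two tokens to its own
successor. A pull leaves the pulling token in place and moves the other
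one just after it.

\section{Main Result}\label{sec:main}

\begin{definition}[Symmetric Multi-protocol]
A \emph{symmetric Pavlovian multi-protocol} is a product of finitely many
symmetric Pavlovian protocols. Two agents that meet play all the games,
each in its own coordinate. The output is a function of the tuple of
states.
\end{definition}

Let $\BB$ be the class of Boolean combinations of predicates computed by
symmetric games. A fair execution of a product projects to a fair
execution of each factor. So, as in \cite{Asym}, every member of $\BB$ is
computed by a symmetric Pavlovian multi-protocol.

\begin{theorem}\label{th:main}
A predicate $\psi$ belongs to $\BB$ if and only if it is semi-linear and,
for every $\sigma\in\Sigma$,
\begin{itemize}
\item $\psi(n\sigma)$ is the same for all even $n\ge2$, and
\item $\psi(n\sigma)$ is the same for all sufficiently large odd $n$.
\end{itemize}
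\end{theorem}

\begin{theorem}\label{th:universal}
For every semi-linear predicate $\psi$, some symmetric Pavlovian
multi-protocol stabilizes to $\psi(x)$ in every fair execution on every
non-unanimous input $x$.
\end{theorem}

Theorem~\ref{th:universal} follows from Theorem~\ref{th:main} by setting
$\psi$ to $0$ on unanimous inputs. If one extra agent carries an input
symbol of its own (a leader), no input is unanimous, and every semi-linear
predicate is computed.

As an example, $[x_\sigma\ge5]$ is not in $\BB$, but it enters $\BB$ once
its values on the two inputs $2\sigma$ and $4\sigma$ are changed. Every
threshold predicate $[\sum a_\sigma x_\sigma\ge k]$ likewise enters $\BB$
after finitely many changes. No finite change puts
$[x_\sigma\equiv0\bmod3]$ in $\BB$.

Theorem~\ref{th:main} rests on three propositions.

\begin{proposition}\label{prop:count}
For $k\ge1$, each of $[x_\sigma\ge1]$, $[k\le x_\sigma<|x|]$ and
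$[x_\sigma\text{ odd}]\wedge[|x|>k]$ is computed by a symmetric game. The
predicate $[x_\sigma\text{ odd}]$ is computed with six strategies.
\end{proposition}

\begin{proposition}\label{prop:three}
Each of the following predicates is computed by a symmetric game.
\begin{enumerate}
\item[(i)] $[x_\sigma\in U]\wedge[|x|-x_\sigma\ge K]$, for semi-linear
$U\subseteq\N\setminus\{0\}$ and every large enough $K$.
\item[(ii)] $[x_\sigma\equiv a\bmod M]\wedge[x_\sigma>2K]\wedge
[1\le|x|-x_\sigma\le Y]$, for any $a$ and $M>Y\ge1$, and a suitable $K$.
\item[(iii)] $\varphi\wedge[x_\rho\ge1\text{ for all }\rho\in T]\wedge
[x_\sigma>x_\tau\ge K]$, where $\varphi$ is semi-linear and depends only
on the coordinates in $T\subseteq\Sigma$, the symbols $\sigma,\tau\in T$
are distinct, and $K$ is any large enough integer.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:lower}
A predicate computed by a symmetric game satisfies the two conditions on
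$\psi(n\sigma)$ in Theorem~\ref{th:main}.
\end{proposition}

\noindent{\bf Proof of Theorem~\ref{th:main}}:
Semi-linearity and the two conditions are preserved by Boolean operations.
They are therefore necessary, by Theorem~\ref{th:sl} and
Proposition~\ref{prop:lower}.

For the converse, call a predicate \emph{expressible} if it agrees with a
member of $\BB$ on non-unanimous inputs. Expressible predicates are closed
under Boolean operations, and they include $[x_\sigma\ge k]$ by
Proposition~\ref{prop:count}.

Consider $[x_\sigma\equiv a\bmod m]$. Apply (i) with
$U=\{s\ge1:s\equiv a\bmod m\}$, and let $Y$ be the resulting constant $K$.
Apply (ii) with $M=m(Y+1)$ to each residue modulo $M$ that is congruent to
$a$ modulo $m$. The disjunction of these predicates agrees with the
congruence on all non-unanimous inputs with $x_\sigma$ above some
constant. The smaller values of $x_\sigma$ can be tested one by one. Hence
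every semi-linear predicate of one coordinate is expressible.

Now let $\varphi$ be semi-linear and depend only on the coordinates in
$T$, with $|T|\ge2$. We show by induction on $|T|$ that it is expressible.
Take $K\ge1$ large enough for (iii), for all ordered pairs in $T$, both
for $\varphi$ and for the constant predicate $1$. Split the inputs into
three sets.
\begin{itemize}
\item Some $x_\rho$ with $\rho\in T$ equals some $i<K$. Each such equality
is expressible, and under it $\varphi$ depends on fewer coordinates.
\item The coordinates in $T$ are at least $K$ and not all equal. By (iii),
this set and its intersection with $\varphi$ are expressible.
\item The coordinates in $T$ are at least $K$ and all equal. This is the
complement of the first two sets, and on it $\varphi$ is a semi-linear
predicate of one coordinate.
\end{itemize}
So every semi-linear predicate is expressible.

The predicates $[x_\sigma\ge1]$ tell whether the input is unanimous, and
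with which symbol. On the inputs $n\sigma$, the Boolean combinations of
the predicates $[x_\sigma\text{ odd}]\wedge[|x|>k]$ give every function of
$n$ that satisfies the two conditions. Hence $\psi\in\BB$.
\hfill$\Box$

\section{Counting and Parity}\label{sec:count}

Two tokens on the same state cannot separate by meeting each other. They
can, however, advance together, after which a token behind them pulls just
one of them back. This is the basis of all our protocols.

The \emph{tower of height $K\ge1$} has the states
\[
c=q_0,\ p_1,\ q_1,\ \dots,\ p_{K-1},\ q_{K-1},\ p_K,
\]
each being the successor of the previous one. \emph{Level $j$} is
$\{p_j,q_j\}$ for $1\le j<K$, and level $K$ is $\{p_K\}$. The rules, for
$1\le j<K$, are
\[
\begin{array}{ll}
\text{(T1) $p_1$ and $p_j$ advance,} &
\text{(T2) $q_{j-1}$ pulls $q_j$,}\\
\text{(T3) $q_j$ pulls $p_j$,} &
\text{(T4) $p_1$ pulls $q_2$ (if $K\ge3$).}
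\end{array}
\]

\begin{lemma}\label{lem:tower}
Suppose that, until $p_K$ first appears, tokens enter the levels only at
$p_1$ and are then moved only by (T1)--(T4).
\begin{enumerate}
\item[(a)] These rules never empty a level other than level $2$. When
$p_K$ first appears, levels $3,\dots,K$ are occupied and the levels hold
at least $K$ tokens in total.
\item[(b)] If $p_K$ has not appeared, $c$ is occupied and the levels hold
at least $K$ tokens, then these rules can produce $p_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A token changes level either by (T3), which moves it up by one and
leaves a token behind, or by (T4), which moves it from level $2$ to level
$1$. So levels are first occupied in increasing order, and only level $2$
can be emptied. Once level $2$ has been occupied, levels $1$ and $2$
together always hold at least two tokens. Indeed, a token leaving them
leaves one in $q_2$, and level $1$ stays occupied. This proves (a).

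(b) It suffices to increase the sum of the levels of the tokens. Some
level holds at least two tokens; let $j<K$ be the lowest one. By the
above, each lower level holds exactly one. A token in $p_i$ with
$2\le i<K$ can always be moved to $q_i$: let $c$ pull a level-$1$ token to
$p_1$ if necessary, and apply (T1).

If level $j$ contains no $q_j$, create one in this way, or directly by
(T1) if $j=1$. If it now contains a $p_j$, apply (T3). Otherwise it
contains two tokens in $q_j$. If $q_{j-1}$ is occupied, or can be occupied
as above, apply (T2) and then (T3). The only remaining case is $j=2$ with
the level-$1$ token in $p_1$. Then (T4) followed by (T3) at level $1$
turns $\{p_1,q_2,q_2\}$ into $\{q_1,p_2,q_2\}$, and (T3) applies at level
$2$. In every case the sum has increased by one.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:count}}:
For $[x_\sigma\ge1]$, map $\sigma$ to a state $\top=\top^+$ with output
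$1$. Map the other symbols to a second state, with output $0$, which
$\top$ pulls. This is the OR protocol of \cite{Playing}.

\smallskip
\noindent\textbf{Counting.}
Take the tower of height $k$ and a state $\top=p_k^+=\top^+$, the only one
with output $1$. Map $\sigma$ to $p_1$ and the other symbols to $c$. Let
$p_k$ pull $c$, and let $\top$ pull every other state. By
Lemma~\ref{lem:tower}, $\top$ appears in a fair execution if and only if
$k\le x_\sigma<|x|$. It then spreads to all tokens.

\smallskip
\noindent\textbf{Parity.}
Take the tower of height $k$ and four more states, with successors
$p_k\mapsto\sA\mapsto\sO\mapsto\sB\mapsto\sE\mapsto p_k$. Map $\sigma$ to
$c$ and the other symbols to $p_1$. The output is $1$ exactly on
$\sA,\sO,\sB$. Add the rules
\[
\begin{array}{lll}
\text{$c$ and $c$ advance,} & \text{$p_k$ pulls $c$ and $\sB$,}
 & \text{$\sA$ pulls $\sE$ and $p_k$,}\\
\text{$\sB$ and $\sB$ advance,} & \text{$\sO$ pulls $c$ and $\sA$,}
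 & \text{$\sE$ pulls $\sO$,}\\
\multicolumn{3}{l}{\text{$\sB$ pulls the states of levels $1,\dots,k-1$.}}
\end{array}
\]
Call the tokens in $c,\sA,\sB$ \emph{odd}. The rules maintain three
invariants.
\begin{itemize}
\item The number of odd tokens has the parity of $x_\sigma$.
\item Once $p_k$ has appeared, $p_k$ or $\sO$ is occupied.
\item Once $\sO$ has appeared, $\sA$, $\sB$ or $\sE$ is occupied.
\end{itemize}

Until $p_k$ appears, all outputs are $0$. If $x_\sigma$ is odd, then during
this period $c$ stays occupied, and the levels can receive $|x|-1$ tokens
and no more. So for odd $x_\sigma$, a fair execution produces $p_k$ if and
only if $|x|>k$. It remains to show that, after $p_k$ has appeared, we can
always reach an $(x_\sigma\bmod2)$-stable configuration.

If there is an odd token, we can obtain an $\sO$. Indeed, if there is no
$\sO$, then $p_k$ is occupied; it pulls the odd token to $\sA$ if
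necessary, and $\sA$ pulls it to $\sO$. Let $\sO$ pull all odd tokens to
$\sB$, and advance these in pairs.

If $x_\sigma$ is even, no odd token is left. If $\sO$ is occupied then so
is $\sE$, which pulls every $\sO$. Only $\sE$ and states of the levels
remain, and the configuration is $0$-stable.

If $x_\sigma$ is odd, one $\sB$ and at least one $\sO$ are left. Let $\sB$
pull all tokens of levels $1,\dots,k-1$. If $\sE$ or $p_k$ is now occupied,
obtain a $p_k$, by letting $\sE$ pull an $\sO$ if necessary. Let it pull
$\sB$ to $\sA$, and let $\sA$ pull every $\sE$ and $p_k$. One token is now
in $\sA$ or $\sB$ and all others are in $\sO$. This is $1$-stable.

For $k=1$ there are six states, and $|x|>1$ always holds.
\hfill$\Box$

\section{Semi-Linear Predicates}\label{sec:engine}

We derive Proposition~\ref{prop:three} from one general construction.
Tokens carry weights in $\Z^d$ whose sum is conserved. The construction
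decides a semi-linear property of this sum, provided that it receives
enough tokens of weight $0$ and one token for each unit vector
$e_1,\dots,e_d$. These are supplied by a small separate scheme.

\begin{definition}[Feeder]
A \emph{feeder} consists of
\begin{itemize}
\item a finite set $F$ of states containing $c$, with successors in
$F\cup\{p_1\}$ and $c^+=p_1$;
\item an input map $\Sigma\to F\cup\{p_1\}$, and scheme rules between
states of $F\setminus\{c\}$;
\item weights $w:F\cup\{p_1\}\to\Z^d$ with $w(p_1)=0$, whose sum is
conserved by the rules;
\item states $g_1,\dots,g_d\in F$ with $w(g_j)=e_j$.
\end{itemize}
Let $w(x)$ be the total weight of the initial configuration, and run the
feeder alone on $x$. Call a configuration \emph{full} if it has at least
$K$ tokens in $p_1$. The input is \emph{$K$-poor} if no full configuration
is reachable. It is \emph{$K$-rich} if a full configuration can be reached
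from every reachable configuration, and every reachable full configuration
contains $c,g_1,\dots,g_d$.
\end{definition}

\begin{proposition}\label{prop:engine}
Fix a feeder and a semi-linear set $S\subseteq\Z^d$. For every large
enough $K$ there is a symmetric Pavlovian protocol whose fair executions
on $x$ stabilize to $1$ if $x$ is $K$-rich and $w(x)\in S$, and to $0$ if
$x$ is $K$-poor or $w(x)\notin S$.
\end{proposition}

The difficulty is that each state has only one successor. The states after
the tower thus form a single path ending in a cycle, and a token can be
sent to a state only when a predecessor of that state is occupied. We cut
the path into blocks, one for each elementary operation, and park a token
at the start of each block so that the operation stays available. Parked
tokens must also give the right output. The cycle therefore contains each
block twice, once for each output. A third copy, before the cycle, serves
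to park the tokens for the first time.

\subsection{The Protocol}

Let $r\ge1$ bound the norms of the feeder's weights. Cover $\Z^d$ by
finitely many linear sets $\Lambda=\beta_\Lambda+\N P_\Lambda$ such that
\begin{itemize}
\item $\Lambda$ is contained in $S$ (then $b_\Lambda=1$) or disjoint from
$S$ (then $b_\Lambda=0$);
\item $\beta_\Lambda$ and $P_\Lambda$ lie in one closed orthant, and every
period has norm at least $2r$.
\end{itemize}
To get such a cover, decompose $S$ and its complement inside each orthant
and discard zero periods. Then replace each period $p$ by $2rp$, and each
base $\beta$ by the bases $\beta+\sum_p i_pp$ with $0\le i_p<2r$. Let
$W=\{-H,\dots,H\}^d$ contain all bases, periods and feeder weights.

\medskip
\noindent\textbf{Blocks.}
Each block has a \emph{source} $u\in W$ and a \emph{target} $v\in W$. The
blocks are listed in the following order.
\begin{enumerate}
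\item The \emph{move blocks} $(u,v)$, for $|u-v|=1$. They come in
consecutive pairs $(u,v),(v,u)$ with $|u|<|v|$, by nondecreasing $|v|$.
The first pairs have $v=e_1,\dots,e_d$, and the next ones
$v=-e_1,\dots,-e_d$.
\item The \emph{idle blocks} $(u,u)$, for $u\in W$, starting with $(0,0)$.
\item A \emph{follower block} with source and target $u$, for each
$u\in W$.
\item A \emph{leader block} with source and target $\beta_\Lambda$, for
each $\Lambda$.
\end{enumerate}
The \emph{reverse} of a move block $(u,v)$ is $(v,u)$. The reverse of any
other block is the idle block with the same source.

\medskip
\noindent\textbf{States.}
We take the feeder, the tower of height $K$, and three copies of the list
of blocks, called \emph{laps} $\bot$, $0$ and $1$. The levels of the tower
have weight $0$. In each lap, a block consists of six consecutive states:
\[
\begin{array}{|l|cccccc|}
\hline
\text{state} & \text{marker} & \text{socket} & \text{tool} & \text{gate}
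 & \text{cell} & \text{exit}\\
\hline
\text{weight} & 0&0&0&u&v&v\\
\hline
\end{array}
\]
Inside a lap, the successor of a state is the next one. The state $p_K$ is
followed by lap $\bot$, lap $\bot$ by lap $0$, lap $0$ by lap $1$, and lap
$1$ by lap $0$. The output is $1$ exactly on lap $1$.

Among levels $3,\dots,K-1$, reserve one level for each block, two
\emph{head levels} and $dH+2$ \emph{blank levels}. This is the only
requirement on $K$.

\medskip
\noindent\textbf{Rules.}
We keep the rules of the feeder and of the tower, and add the following.
They apply across laps unless stated otherwise.
\begin{enumerate}
\item[(R1)] The predecessor of a marker of lap $\bot$ pulls the states of
the level reserved for the marker's block. A predecessor of a marker of
lap $0$ or $1$ pulls the other two copies of that marker.
\item[(R2)] Every marker pulls the sockets, the tools and the states of
the head levels.
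\item[(R3)] A tool of a block $\kappa$ with source $u$ pulls the gates of
weight $u$ and the exits of the blocks whose reverse is $\kappa$. If
$u=0$, it pulls the states of the blank levels. If it lies in lap $0$ or
$1$, it pulls all feeder and tower states of weight $u$.
\item[(R4)] The gate of $(0,e_j)$ in lap $\bot$ pulls $g_j$.
\item[(R5)] Two gates advance if this conserves their total weight, unless
both belong to follower blocks.
\item[(R6)] Any two states among the sockets, the cells and the idle gates
advance, unless they form a quiet pair.
\end{enumerate}
A pair is \emph{quiet} if both its states lie in the same lap
$b\in\{0,1\}$ and it consists of
\begin{itemize}
\item a follower cell, together with a follower cell or a socket; or
\item the leader cell of some $\Lambda$ with $b_\Lambda=b$, together with
a socket or with a follower cell of weight in $P_\Lambda\cup\{0\}$.
\end{itemize}
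In (R5) and (R6) the two states may be equal. The only pairs covered by
two different items are pairs of idle gates, on which (R5) and (R6) agree.
So this is a scheme, and Proposition~\ref{prop:scheme} turns it into a
game. Every rule conserves the total weight.

\subsection{Basic Properties}

Fix a finite execution. A \emph{head} is a token on a socket or a tool. A
\emph{data token} is a token on a gate, a cell or an exit. Heads remain
heads, data tokens remain data tokens, and a token on a marker remains on
a marker of the same block. The \emph{entry weight} of a data token is its
weight when it became one; it has norm at most $r$. A \emph{blank} is a
data token of entry weight $0$.

A block is \emph{installed} if one of its markers is occupied. A
configuration is \emph{ready} if a marker of lap $0$ or $1$ is occupied.
Both properties are permanent. A new state is always the successor of an
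occupied one. Hence $p_K$, the states of lap $\bot$ and the first marker
of lap $0$ make their first appearances in this order. It follows that the
installed blocks form an initial segment of the list, and that in a ready
configuration all blocks are installed. Before readiness, laps $0$ and $1$
are empty.

\medskip
\noindent\textbf{Supplies.}
Suppose that $p_K$ has appeared. By Lemma~\ref{lem:tower}(a), each
reserved level is still occupied or has lost a token through (R1)--(R3).

Before readiness, such a token can only take the role for which its level
is reserved, and $p_K$ stays occupied. So the level of an uninstalled
block is occupied. In particular we can install the first block, and then
obtain two heads.

After readiness, two heads already exist, since the first tool can only
have been produced by two sockets.

Any occupied marker can pull two heads to its socket, from where they
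advance to its tool. \emph{The socket and the tool following an occupied
marker are therefore available whenever we need them.} Tokens leave the
blank levels through (R3) only as blanks, so in both cases we can also
obtain $dH+2$ blanks.

\medskip
\noindent\textbf{Moving data.}
Call the execution \emph{prepared} if there are at least two heads and
$dH+2$ blanks, no token is in a leader or follower cell of lap $0$ or $1$,
and every block whose cell has ever been entered has its reverse
installed.

In a prepared execution, any data token can be brought to any gate of its
weight that follows an occupied marker. From a cell, it advances to the
exit with a socket. From an exit, a tool of the reverse block pulls it to
a gate. From a gate, the desired tool pulls it.

A data token changes weight only through (R5), applied to two move blocks.
Sending the same two tokens through the reverse blocks undoes the change.
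In a prepared execution we can thus undo all changes, from last to first,
and give every data token its entry weight. We call this a \emph{reset}.

\subsection{Correctness}

\begin{lemma}\label{lem:cross}
Suppose that the execution is prepared, and that the configuration is
ready or $x$ is $K$-rich. If the marker of a block $\kappa$ is occupied in
some lap, then a token can be brought to the exit of $\kappa$ in that lap,
leaving no new token in a leader or follower cell.
\end{lemma}

\begin{proof}
First reset. By (R5), a token can make a step $\pm e_j$ through an
installed move block while an unused blank goes through $(0,\mp e_j)$,
provided that this block is installed.

Move one blank in this way from $0$ to the source of $\kappa$ along a
shortest path, which has at most $dH$ steps. If $\kappa$ is the second
block of a pair, choose the path to end with the first block of that pair.
Then send the token from the gate of $\kappa$ to its cell. Its partner is
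one more blank, which uses the idle block $(0,0)$ if $\kappa$ is not a
move block. The partner ends in a move cell or an idle cell, so the two
cells advance to their exits by (R6). At most $dH+2$ blanks are used.

By the order of the list, all blocks used here are installed, with one
exception: $\kappa$ is $(0,e_j)$ or $(e_j,0)$, and $(0,-e_j)$ is not
installed. In that case the configuration is not ready, so $x$ is $K$-rich
and the lap is $\bot$.

Suppose that (R4) has already pulled a token from $g_j$. This token has
entry weight $e_j$, and $(e_j,0)$ is installed because the execution is
prepared. Send the token through $(e_j,0)$ and a blank through $(0,e_j)$.
Both exits are reached.

Suppose that it has not. The first entry into the cell of $(0,e_j)$ must
use (R4), since no earlier block makes the step $-e_j$. So this cell has
never been entered, and $\kappa=(0,e_j)$. Regard the tokens that have left
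the feeder as sitting idle in their last state of $F\cup\{p_1\}$. This
gives a reachable configuration of the feeder alone, which is full by
Lemma~\ref{lem:tower}(a). It contains $g_j$ by richness, so $g_j$ is
really occupied. Place a blank on the gate of $\kappa$, apply (R4), and
advance the new token to the exit with a socket.
\end{proof}

\begin{lemma}\label{lem:start}
On a $K$-rich input, every fair execution becomes ready.
\end{lemma}

\begin{proof}
We show that readiness can be reached from any reachable configuration
that is not ready. If $p_K$ has not appeared, run the feeder until it has
delivered $K$ tokens. Then $c$ is occupied, and Lemma~\ref{lem:tower}(b)
produces $p_K$. Install the first block and obtain the heads and blanks.

Let $\kappa$ be the last installed block. We claim that a token can be
brought to its exit. This is clear if its cell or its exit is occupied.
Otherwise the execution is prepared. Indeed, $\kappa$ is the only
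installed block whose reverse may be missing. If the reverse is missing,
nothing can remove a token from the exit of $\kappa$, so the cell of
$\kappa$ has never been entered. Lemma~\ref{lem:cross} now proves the
claim.

By (R1), this exit installs the next block or, if $\kappa$ ends the list,
pulls a marker token into lap $0$. Repeating the argument leads to
readiness.
\end{proof}

\begin{lemma}\label{lem:settle}
Let $b=[w(x)\in S]$. From every reachable ready configuration, a
$b$-stable configuration can be reached.
\end{lemma}

\begin{proof}
Call a configuration \emph{settled} if, for some $\Lambda$, all tokens lie
in lap $b_\Lambda$, one data token is in the leader cell of $\Lambda$, and
all other data tokens are in follower cells with weights in
$P_\Lambda\cup\{0\}$. Conservation of weight then gives $w(x)\in\Lambda$,
so $b_\Lambda=b$. The only applicable rules are (R2) and the advance of
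two sockets, and these keep the configuration settled. It is therefore
$b$-stable. We show that a settled configuration is reachable.

\smallskip
\noindent\textbf{Case 1: no configuration with an occupied gate is
reachable.}
All blocks are installed, so all data tokens must be in leader or follower
cells. Data tokens exist, and they are not all in follower cells. Indeed,
a token enters a follower cell only by (R5), and its partner then enters a
cell of another kind.

So some token is in the leader cell of some $\Lambda$. It cannot advance,
since it could then be pulled to a gate. It thus forms a quiet pair with
every other data token, and with the socket following every occupied
marker. Hence all data tokens and occupied markers lie in lap $b_\Lambda$,
and the other data tokens are followers with weights in
$P_\Lambda\cup\{0\}$. No feeder or tower state is occupied, since (R3)
would pull its token to a gate. Pulling all heads into lap $b_\Lambda$
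settles the configuration.

\smallskip
\noindent\textbf{Case 2: a token can be brought to a gate.}
Bring it to an idle gate. There it advances with any token in a leader or
follower cell, which moves to its exit. Bring the first token back to an
idle gate, and repeat until these cells are empty. Obtain the blanks. The
execution is now prepared.

Start from an occupied marker of lap $0$ or $1$. Reach the exit of its
block by Lemma~\ref{lem:cross}, and let this exit pull all marker tokens
of the next block. Continue along the cycle until all marker tokens lie in
lap $b$. Pull all remaining feeder and tower tokens to gates by (R3), and
reset.

There are now $D\ge2$ data tokens, each of norm at most $r$, with total
weight $w(x)$. Choose $\Lambda$ containing $w(x)$, and write $w(x)$ as
$\beta_\Lambda$ plus a sum of $t$ periods. Norms add inside an orthant, so
$2rt\le|w(x)|\le rD$, and $t\le D-1$. Assign the goal $\beta_\Lambda$ to
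one token, these $t$ periods to $t$ others, and $0$ to the rest.

If a token exceeds its goal in some coordinate, another token falls short
in that coordinate, and (R5) can transfer one unit between them. The
weights stay in the box $W$, and the total distance to the goals
decreases. So all goals can be met.

Finally, send the other tokens one by one into their follower cells of lap
$b$ by (R5). Their partner is the token with goal $\beta_\Lambda$. It uses
its idle block each time but the last, when it uses the leader block of
$\Lambda$. Pulling all heads into lap $b$ settles the configuration.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:engine}}:
An execution that never becomes ready has output $0$ throughout. A fair
execution that becomes ready stabilizes to $[w(x)\in S]$ by
Lemma~\ref{lem:settle}. On a $K$-poor input, $p_K$ never appears by
Lemma~\ref{lem:tower}(a), so the first alternative holds. On a $K$-rich
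input the second holds by Lemma~\ref{lem:start}.
\hfill$\Box$

\subsection{Three Feeders}

\noindent{\bf Proof of Proposition~\ref{prop:three}}:
In each case, every input with $w(x)\in S$ will be $K$-rich or $K$-poor.
By Proposition~\ref{prop:engine}, the protocol then computes
$[w(x)\in S]\wedge[x\text{ is $K$-rich}]$ on all inputs.

\smallskip
(i) Take $F=\{c\}$, $d=1$, $g_1=c$, no rules, and $S=U$. Map $\sigma$ to
$c$ and the other symbols to $p_1$. An input with $x_\sigma\in U$ is
$K$-rich if $|x|-x_\sigma\ge K$, and $K$-poor otherwise.

\smallskip
(ii) Take $F=\{\sigma,\sigma',s,\tau,\tau',t,c\}$, with successors
\[
\sigma\mapsto\sigma'\mapsto s\mapsto p_1,\qquad
\tau\mapsto\tau'\mapsto t\mapsto c\mapsto p_1 .
\]
Map the symbol $\sigma$ to the state $\sigma$, and all other symbols to
$\tau$. The rules are
\[
\begin{array}{ll}
\text{$\sigma$ and $\tau$ advance,} & \text{$\sigma'$ pulls $\sigma$ and $t$,}\\
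\text{$s$ and $t$ advance,} & \text{$\tau'$ pulls $s$.}
\end{array}
\]
Give weight $e_1$ to $\sigma,\sigma',s,t$, weight $e_2$ to $\tau,\tau'$,
and weight $2e_1$ to $c$. Let $g_1=\sigma'$ and $g_2=\tau'$. Then
$w(x)=(x_\sigma,|x|-x_\sigma)$. Take
$S=\{(z,y):z\equiv a\bmod M,\ 1\le y\le Y\}$, and let $w(x)\in S$.

The first effective step creates a $\sigma'$ and a $\tau'$. Such tokens
never change, and at most $Y$ tokens reach $\sigma'$. The states $p_1$ and
$c$ hold equally many tokens. So a full configuration requires
$x_\sigma\ge2K+1$, and it contains $c,g_1,g_2$.

Conversely, once $\sigma'$ and $\tau'$ are occupied, any two tokens in
$\{\sigma,s,t\}$ can be brought to $s$ and $t$ and advanced. Hence $x$ is
$K$-poor if $x_\sigma\le2K$, and $K$-rich if $x_\sigma\ge2K+Y$. Choose a
large $K$ such that $2K$ is congruent to $a$ or to $a+1$ modulo $M$. Then
$x_\sigma\equiv a$ and $x_\sigma>2K$ imply $x_\sigma\ge2K+M-1\ge2K+Y$.

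\smallskip
(iii) Take $F=\Sigma\cup\{c\}$ and map each symbol to itself. Let
$\sigma^+=p_1$, $\tau^+=c$, and $\rho^+=\rho$ for the other symbols. The
only rule is that $\sigma$ and $\tau$ advance. Let $d=|T|$, and let
$g_1,\dots,g_d$ be $c$ and the symbols of $T\setminus\{\tau\}$. Set
$w(\tau)=w(c)-w(\sigma)$, and give weight $0$ to the symbols outside $T$.

Then $w(x)$ is an injective linear function of $(x_\rho)_{\rho\in T}$. Let
$S$ be the image of the inputs that satisfy $\varphi$, $x_\sigma>x_\tau$,
and $x_\rho\ge1$ for all $\rho\in T$. On such an input, every state of
$T\setminus\{\tau\}$ stays occupied in the feeder. The input is therefore
$K$-rich if $x_\tau\ge K$, and $K$-poor otherwise.
\hfill$\Box$

\section{Unanimous Inputs}\label{sec:unanimous}

\noindent{\bf Proof of Proposition~\ref{prop:lower}}:
Let a symmetric Pavlovian protocol compute $\psi$. Put $s_0=\iota(\sigma)$
and $s_{i+1}=s_i^+$.

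\smallskip
\noindent\textbf{Even sizes} (after \cite{Sym}).
Two agents in $s_i$ either both stay or both move to $s_{i+1}$. Suppose
that they stay for some $i$, and take the least such $i$. Every even
population can be driven in pairs to $s_i$, where nothing changes any
more. So $\psi(n\sigma)=\omega(s_i)$ for all even $n$.

Otherwise, let $\Gamma$ be the cycle in which the sequence $(s_i)$ ends. A
population of two agents runs around $\Gamma$ forever, so
$\omega=\psi(2\sigma)$ on $\Gamma$. Every even population can be driven
into $\Gamma$, which it never leaves. So $\psi(n\sigma)=\psi(2\sigma)$.

\smallskip
\noindent\textbf{Odd sizes.}
We show that $\psi((n+2)\sigma)=\psi(n\sigma)$ for all large $n$. Let $R$
be the set of states that can appear from some $ns_0$. By running disjoint
groups of agents, we can produce arbitrarily many copies of all states of
$R$ at once. In particular, $R$ is closed under the rules.

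Identify the states of $R$ with the unit vectors of $\Z^R$. Let $V$ be the
set of vectors $a'+b'-a-b$ of the rules $ab\to a'b'$ with $a,b\in R$, and
let $L$ be the group that $V$ generates. We claim that
\begin{equation}\label{eq:two}
2(q-s_0)\in L\qquad\text{for all }q\in R.
\end{equation}
Suppose that this holds on a proper subset $R_i=\{s_0,\dots,s_i\}$ of $R$.
Some rule between two states $a,b\in R_i$ produces a state outside $R_i$.
This state is a successor, so it is $s_{i+1}$, and $s_i$ is its only
predecessor in $R_i$. If both agents enter $s_{i+1}$, then $a=b=s_i$ and
$2(s_{i+1}-s_i)\in L$. If only one does, then $s_{i+1}+q-a-b\in L$ for
some $q\in R_i$, and we double this vector. Either way
\eqref{eq:two} holds for $s_{i+1}$. The claim follows by induction.

Write $2(q-s_0)=\sum_{v\in V}z_{q,v}\,v$, and let the integer $Z\ge1$
bound all $|z_{q,v}|$. Choose $m$ and a configuration $E$, reachable from
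$ms_0$, with at least $4Z|V|$ agents in each state of $R$. Any sequence of
at most $2Z|V|$ rules on $R$ can be applied to $E$. Applying each $v$
exactly $Z$ times leads to $G=E+Z\sum_v v$. Applying each $v$ exactly
$Z+z_{q,v}$ times to $E+2s_0$ leads to $G+2q$. Thus
\begin{equation}\label{eq:pump}
ms_0\to^*G\qquad\text{and}\qquad(m+2)s_0\to^*G+2q
\quad\text{for all }q\in R.
\end{equation}

For each $b$, the configurations that are not $b$-stable form an upward
closed set. By Dickson's lemma, it has finitely many minimal elements. Let
$h$ bound their entries, for both values of $b$. If $C$ is $b$-stable and
has at least $h$ agents in $q$, then $C+2q$ is $b$-stable, since a minimal
element below $C+2q$ would also be below $C$.

Let $n\ge\max(m,h|R|)$ and $b=\psi(n\sigma)$. From $G+(n-m)s_0$ we can
reach a $b$-stable configuration $C$. Some $q\in R$ occurs at least $h$
times in $C$. By \eqref{eq:pump}, the $b$-stable configuration $C+2q$ is
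reachable from $(n+2)s_0$. Hence $\psi((n+2)\sigma)=b$.
\hfill$\Box$

\section{Conclusion}

On non-unanimous inputs, multi-protocols of symmetric games compute
everything that population protocols compute. For Boolean combinations of
symmetric games with unique best responses, we also found exactly what is
lost on unanimous inputs: a unanimous population can learn the parity of
its size and distinguish finitely many odd sizes, and nothing more.

Two questions remain open. The output of a general multi-protocol may read
correlations between games that do not stabilize separately, and
Proposition~\ref{prop:lower} says nothing about this case. We conjecture
that such multi-protocols still cannot compute the size of a unanimous
population modulo $3$. We also do not know whether every predicate of
$\BB$ is computed by a single symmetric game.

\begin{thebibliography}{9}

\bibitem{ACKL}
D.~Alistarh, K.~Chatterjee, M.~Karrabi and J.~Lazarsfeld.
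Game dynamics and equilibrium computation in the population protocol
model. In \emph{PODC}, 2024. arXiv:2307.07297.

\bibitem{AADFP}
D.~Angluin, J.~Aspnes, Z.~Diamadi, M.~J. Fischer and R.~Peralta.
Computation in networks of passively mobile finite-state sensors.
In \emph{PODC}, pages 290--299, 2004.

\bibitem{AAER}
D.~Angluin, J.~Aspnes, D.~Eisenstat and E.~Ruppert.
The computational power of population protocols.
\emph{Distributed Computing}, 20(4):279--304, 2007.

\bibitem{BEJ}
M.~Blondin, J.~Esparza and S.~Jaax.
Large flocks of small birds: on the minimal size of population protocols.
In \emph{STACS}, 2018.

\bibitem{Playing}
O.~Bournez, J.~Chalopin, J.~Cohen and X.~Koegler.
Playing with population protocols.
In \emph{The Complexity of Simple Programs}, 2008. arXiv:0906.3256.

\bibitem{Sym}
O.~Bournez, J.~Chalopin, J.~Cohen and X.~Koegler.
Population protocols that correspond to symmetric games.
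arXiv:0907.3126, 2009. Our citations refer to this preprint. A journal
version with M.~Rabie appeared in \emph{International Journal of
Unconventional Computing}, 2013.

\bibitem{Asym}
O.~Bournez, J.~Chalopin, J.~Cohen, X.~Koegler and M.~Rabie.
Asymetric Pavlovian populations. arXiv:1109.4433, 2011.
Conference version: Computing with Pavlovian populations, \emph{OPODIS},
2011.

\bibitem{GS}
S.~Ginsburg and E.~H. Spanier.
Semigroups, Presburger formulas, and languages.
\emph{Pacific Journal of Mathematics}, 16(2):285--296, 1966.

\bibitem{NS}
M.~Nowak and K.~Sigmund.
A strategy of win-stay, lose-shift that outperforms tit-for-tat in the
Prisoner's Dilemma game. \emph{Nature}, 364:56--58, 1993.

\end{thebibliography}

\end{document}
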